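\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Varz}{\mathtt{Var}^{\star}_{z}}
\newcommand{\Varmax}{\overline{\mathtt{Var}}}
\newcommand{\Varhat}{\widehat{\mathrm{Var}}}
\newcommand{\gap}{\mathtt{gap}}
\newcommand{\gapmin}{\mathtt{gap}_{\min}}
\newcommand{\Reg}{\mathrm{Regret}_K}
\newcommand{\SE}{\mathsf{StrongEuler}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Zopt}{\mathcal{Z}_{\mathtt{opt}}}
\newcommand{\Zsub}{\mathcal{Z}_{\mathtt{sub}}}
\newcommand{\Heff}{\overline{H}_T}
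\newcommand{\Vs}{V^{\star}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Qup}{\overline{Q}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\rh}{\widehat{r}}

\title{Gap-Dependent Regret Bounds for Tabular MDPs without Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Simchowitz and Jamieson that the regret of $\SE$ interpolates between a gap-dependent logarithmic bound and the minimax rate. The proof is the worst-case analysis, with each state-action pair counted only from the first suboptimal action of an episode onward. These counts bound the regret and are bounded by it, so the AM--GM inequality finishes the argument. We recover the whole theorem for the same algorithm, including its variance and logarithmic refinements. The coefficient of the lower-order term drops from $H^4SA(S\vee H)$ to $H^2S^2A$.
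\end{abstract}

\section{Introduction}

An agent that learns an unknown Markov decision process (MDP) pays for exploration in regret. With $S$ states, $A$ actions, horizon $H$ and $T$ steps, the worst-case price is of order $\sqrt{HSAT}$ \citep{azar}. On a fixed instance the price can be far lower, because an action with a large suboptimality gap is soon discarded.

\citet{sj} showed that one optimistic algorithm, $\SE$, has both kinds of guarantee in finite time, with no diameter or ergodicity assumption. Their proof \emph{clips} the algorithm's Bellman errors, setting them to zero below gap-dependent thresholds. Clipping is nonlinear, and much of the proof consists of carrying it through a value recursion, a sum of future error terms, and a final integration. Our aim is a proof that is hardly longer than a worst-case analysis.

\subsection{Contributions}

For a state-action pair $z$, let $m(z)$ be the expected number of visits to $z$ made \emph{at or after the first suboptimal action of an episode}, summed over the policies played. Let $\Delta(z)$ be the gap of $z$, or $1/H$ times the smallest positive gap if $z$ is optimal at some stage. Up to logarithms and lower-order terms, we show that
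\begin{equation}\label{eq:idea}
\sum_z \Delta(z)\,m(z)\;\lesssim\;\Reg\;\lesssim\;\sum_z\sqrt{\Varz\, m(z)},
\end{equation}
where $\Varz$ is a one-step variance. These are the inequalities one has for a bandit with $SA$ arms. AM--GM turns them into $\Reg\lesssim\sum_z\Varz/\Delta(z)$, and using Cauchy--Schwarz on some of the pairs gives the interpolation. Three parts of the original proof are no longer needed.
\begin{itemize}
\item \emph{The clipped regret decomposition}, with its auxiliary value functions and its notions of strong optimism and transition suboptimality (their Theorem B.3 and Appendix D). One use of the Markov property replaces it (Lemma~\ref{lem:mistake}).
\item \emph{The future error terms}, and the distribution of clipping over them (their Lemmas B.5 and B.6). One linear recursion gives an error bound that is local to each pair (Proposition~\ref{prop:width}).
\item \emph{The clipped integrals} and the inversion of confidence widths (their Lemmas B.9 and C.2). We integrate only $1/\sqrt u$ and $1/u$.
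\end{itemize}
We use no lemma from the reinforcement learning literature. The two results we quote are Ville's inequality and the empirical Bernstein inequality.

\subsection{Related Work}

\paragraph{Proofs by clipping:} \citet{beyond} sharpened the analysis of $\SE$. They work with the first time a positive gap is met, a device already present in the half-clipping step of \citet{sj}. They also remove a factor of $H$ from the sum over suboptimal pairs, so that improvement in our bound is theirs. Their proof passes through clipped value functions, and then has to bound and sum the clipped errors.

\paragraph{Proofs by gap-weighted counts:} \citet{chen} analyze the MVP algorithm by bounding a gap-weighted sum of visit counts in terms of the square roots of the counts. This avoids clipping for suboptimal actions, but they keep clipping for optimal actions, as well as the future error terms. \citet{zzx25} and \citet{zxz26} control gap-weighted counts for Q-learning by induction over stages, with larger powers of $H$. Bounding regret in terms of itself is an older idea; see \citet{jaksch}, \citet{zs} and \citet{jl}.

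\paragraph{Proofs by random suffixes:} The closest method is that of \citet{zzx26} for linear MDPs. They restrict the analysis to the part of each trajectory that starts at the first positive gap, and solve a self-bounding inequality. Their bound is on expected regret, depends on the smallest gap alone, and has a cubed logarithm. It does not yield the theorem considered here.

\paragraph{Worst-case tools:} The $(1+1/H)$ recursion and the total variance argument follow \citet{azar}. Paired upper and lower value estimates appear in \citet{zb} and \citet{orlc}. The latter bound regret by the distance between the two estimates, as we do, and obtain a lower-order term $H^2S^2A$ in their worst-case bound. Lemma~\ref{lem:sample} is a form of the sampling lemma of \citet{ubev}. The mixture martingale in Appendix~\ref{app:conc} goes back to \citet{robbins}; \citet{jonsson} use such mixtures for transition probabilities.

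\paragraph{What is new:} Our step is to keep one suffix count \emph{per pair}, and to use it in place of the visit count throughout the worst-case analysis. Regret does not control the ordinary count of an optimal pair, which can grow linearly. It does control the suffix count. One calculation therefore covers optimal and suboptimal pairs while retaining each individual gap.

\subsection{Problem Setting, Notation, and Organization}

\paragraph{Episodic MDP:} There are $S$ states $x\in\cS$ and $A$ actions $a\in\cA$, and we write $z=(x,a)$. An episode starts at $x_1\sim p_0$ and lasts $H$ stages. Each visit to $z$ independently draws a reward $R(z)\in[0,1]$ with mean $r(z)$ and a next state from $p(z)$. A policy $\pi=(\pi_h)$ consists of maps $\cS\to\cA$, and $\E^\pi$ is expectation over its trajectory $z_h=(x_h,\pi_h(x_h))$. The value functions vanish at stage $H+1$ and satisfy
\begin{gather*}
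V^\pi_h(x)=r(z)+p(z)^\top V^\pi_{h+1}\quad\text{for } z=(x,\pi_h(x)),\\
\Qs_h(z)=r(z)+p(z)^\top\Vs_{h+1},\qquad \Vs_h(x)=\max_a\Qs_h(x,a).
\end{gather*}

\paragraph{Episodic regret:} The learner plays $\pi_k$ in episode $k$. With $V_0:=p_0^\top V_1$, its regret after $T=KH$ steps is $\Reg:=\sum_{k=1}^K(\Vs_0-V_0^{\pi_k})$.

\paragraph{Notation and organization:} The symbol $\lesssim$ hides universal constants only. For a distribution $q$ on $\cS$, let $\|f\|_q^2:=\sum_yq_yf(y)^2$. Throughout, $\delta\in(0,1/2)$, $M:=(SAH)^2$, and
\begin{equation}\label{eq:L}
L(u):=2\log\big(10M(u\vee1)/\delta\big).
\end{equation}
The function $L(u)$ is nondecreasing, and $L(u)/u$ is decreasing because $L>2$. Section~\ref{sec:results} states the results and Section~\ref{sec:proof} proves them. The appendices prove the two estimates that do not involve gaps.

\subsection{The $\SE$ Algorithm}\label{sec:alg}

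Let $n=n_k(z)$ be the number of visits to $z$ before episode $k$. Let $\rh$, $\Varhat[R]$ and $\ph$ be the empirical reward mean, reward variance (normalized by $n$) and transition distribution at $z$. Put $\beta=\beta_k(z):=L(n)/n$ and $\beta':=L(n)/(n-1)$.

In episode $k$ the algorithm starts from $\Vup_{H+1}=\Vlo_{H+1}=0$ and works backward. With the \emph{width} $W_h:=\Vup_h-\Vlo_h$, the bonus $b=b_h(z)$ is the sum of
\begin{align*}
b^{\rm rw}&:=1\wedge\Big(\sqrt{2\beta\,\Varhat[R]}+\tfrac83\beta'\Big),\\
b^{\rm prob}&:=H\wedge\Big(\sqrt{2\beta\,\Var_{\ph}[\Vup_{h+1}]}+\sqrt{2\beta}\,\|W_{h+1}\|_{\ph}+\tfrac83H\beta'\Big),\\
b^{\rm str}&:=\sqrt{S\beta}\,\|W_{h+1}\|_{\ph}+\tfrac83SH\beta .
\end{align*}
The algorithm sets $\Qup_h(z):=(H-h+1)\wedge(\rh+\ph^\top\Vup_{h+1}+b)$ and picks $\pi_{k,h}(x)\in\arg\max_a\Qup_h(x,a)$. For $z=(x,\pi_{k,h}(x))$ it then sets
\[
\Vup_h(x):=\Qup_h(z),\qquad \Vlo_h(x):=0\vee(\rh+\ph^\top\Vlo_{h+1}-b).
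\]
We take $b=\infty$ when $n\le1$. At $n=1$ this changes nothing, since $b^{\rm str}>H$.

This is the algorithm of \citet[Appendix E]{sj}, with the same constants and one misprint corrected. They print a square root around the right side of \eqref{eq:L}. Their concentration argument requires $L(n)\ge\log(48SAn^2/\delta)$, which holds once the root is removed.

\section{Main Results}\label{sec:results}

\begin{defn}[Gaps]
Let $\gap_h(x,a):=\Vs_h(x)-\Qs_h(x,a)$ and $\gap(z):=\min_h\gap_h(z)$, and let $\gapmin$ be the smallest positive value of $\gap_h(z)$. Let $\Zopt:=\{z:\gap(z)=0\}$, let $\Zsub$ be its complement, and let $\Zsub(\epsilon):=\{z\in\Zsub:\gap(z)<\epsilon\}$. Finally,
\[
\Delta(z):=\gap(z)\vee\frac{\gapmin}{H}.
\]
\end{defn}
If no gap is positive, the regret is zero. We exclude this case, so $A\ge2$ and $0<\Delta(z)\le H$.

\begin{defn}[Variances and Benign Instances]
Let $\mathtt{Var}^\pi_h(z):=\Var[R(z)]+\Var_{p(z)}[V^\pi_{h+1}]$, and define $\mathtt{Var}^\star_h(z)$ in the same way from $\Vs_{h+1}$. Let $\Varz$ be the maximum of $\mathtt{Var}^\star_h(z)$ over the stages at which some policy can visit $z$, or zero if there are none.\footnote{\citet{sj} maximize over all stages, which can only enlarge the bounds.} The MDP is a \emph{contextual bandit} if $p(z)$ is the same for all $z$. It has \emph{$\cG$-bounded rewards} if, under every policy, an episode's total reward is almost surely at most $\cG$; one may always take $\cG=H$. Put
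\[
\Varmax:=\max_z\Varz\le H^2,\qquad \Heff:=\min\Big\{\Varmax,\ \frac{\cG^2}{H}\log T\Big\}\le H\log T .
\]
\end{defn}

The result to be proved is Theorem 2.4 of \citet{sj}. Part (b) below is its precise form, their Theorem B.2, without the extra factor between $1$ and $H$ that they incur on suboptimal pairs.

\begin{thm}[Simchowitz and Jamieson]\label{thm:sj}
Write $\ell:=\log(MT/\delta)$. With probability at least $1-\delta$, $\SE$ satisfies, for all $K\ge2$,
\begin{align*}
\Reg\lesssim{}&\min_{\epsilon>0}\Big\{\sqrt{|\Zsub(\epsilon)|\,HT\ell\log T}+\sum_{z\in\Zsub\setminus\Zsub(\epsilon)}\frac{H^3\ell}{\gap(z)}\Big\}\\
&+\min\Big\{\sqrt{|\Zopt|\,HT\ell\log T},\ |\Zopt|\frac{H^3\ell}{\gapmin}\Big\}\\
&+H^4SA(S\vee H)\,\ell\,\min\Big\{\ell,\ \log\frac{MH}{\gapmin}\Big\}.
\end{align*}
In particular, $\Reg\lesssim\sqrt{HSAT\ell\log T}+H^4SA(S\vee H)\ell^2$. The first bound has these refinements.
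\begin{enumerate}
\item[(a)] For a contextual bandit, $H$ becomes $1$ under the roots, and $H^3$ becomes $1$ on the first line and $H$ on the second. If $\cG\lesssim1$, then $H$ becomes $1/H$ under the roots, and $H^3$ becomes $H$ on both lines.
\item[(b)] For every MDP, $H\log T$ becomes $\Heff$ under the roots, and the two numerators $H^3\ell$ become $\Varz\,L(T\wedge\frac{H}{\gap(z)})$ and $H\,\Varmax\,L(T\wedge\frac H{\gapmin})$, respectively.
\end{enumerate}
\end{thm}

All of these statements follow from one bound.

\begin{thm}[Regret Bound for an Arbitrary Split]\label{thm:main}
With probability at least $1-\delta$, $\SE$ satisfies, for all $K\ge2$ and all $\cZ\subseteq\cS\times\cA$,
\[
\Reg\lesssim\sqrt{\Heff|\cZ|\,TL(T)}+\sum_{z\notin\cZ}\frac{\Varz}{\Delta(z)}L\Big(T\wedge\frac H{\Delta(z)}\Big)+H^2S^2A\,L(T)\log\Big(T\wedge\frac{MH}{\gapmin}\Big).
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:sj} from Theorem~\ref{thm:main}]
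Take $\cZ=\Zsub(\epsilon)$ or $\cZ=\Zsub(\epsilon)\cup\Zopt$. We have $\Delta=\gap$ on $\Zsub$ and $\Delta=\gapmin/H$ on $\Zopt$. Since $L(T)\lesssim\ell$ and $L(Hu)\lesssim L(u)$, this gives (b). The unrefined bound follows from $\Varmax\le H^2$ and $\Heff\le H\log T$.

For (a), it suffices by (b) to check that $\Varmax\lesssim1$ in both settings. In a contextual bandit, $\Vs_h(x)$ is $\max_ar(x,a)$ plus a constant for $h\le H$, so $\Varmax\le1$. Now let rewards be $\cG$-bounded, and suppose $z$ can be visited at stage $h<H$. Any $y$ in the support of $p(z)$ can be reached at stage $h+1$ by a policy that then continues optimally. Hence $\Vs_{h+1}(y)\le\cG$, and $\Varmax\le1+\cG^2$.
\end{proof}

\section{Gap-Dependent Bounds via Suffix Counts}\label{sec:proof}

\subsection{Counting from the First Mistake}

Along a trajectory, let $\tau$ be the first stage $h$ with $\gap_h(z_h)>0$, and let $\tau=H+1$ if there is none. The next lemma bounds the regret of a policy from both sides by sums over the stages $h\ge\tau$.

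\begin{lem}[First Mistake]\label{lem:mistake}
Suppose that a policy $\pi$ and functions $B_1,\dots,B_H$ satisfy
\begin{equation}\label{eq:cert}
\Vs_h(x)-V^\pi_h(x)\le\E^\pi\Big[\sum_{t=h}^HB_t(z_t)\,\Big|\,x_h=x\Big]\qquad\text{for all }h,x,
\end{equation}
where the conditioning means that $\pi$ is started from $x$ at stage $h$. Then
\[
\frac12\,\E^\pi\Big[\sum_{h=\tau}^H\Delta(z_h)\Big]\le\Vs_0-V^\pi_0\le\E^\pi\Big[\sum_{h=\tau}^HB_h(z_h)\Big].
\]
\end{lem}
\begin{proof}
Unrolling the Bellman equations shows that the left side of \eqref{eq:cert} is $\E^\pi[\sum_{t\ge h}\gap_t(z_t)\mid x_h=x]$. Gaps vanish before $\tau$, so $\Vs_0-V_0^\pi=\E^\pi[\sum_{h\ge\tau}\gap_h(z_h)]$. The event $\{\tau=h\}$ is determined by $x_1,\dots,x_h$. By the Markov property we may apply \eqref{eq:cert} at $(\tau,x_\tau)$, which gives the upper bound. For the lower bound, every trajectory with $\tau\le H$ has $\gapmin\le\gap_\tau(z_\tau)$, and so
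\[
\sum_{h\ge\tau}\Delta(z_h)\le\gapmin+\sum_{h\ge\tau}\gap_h(z_h)\le2\sum_{h\ge\tau}\gap_h(z_h).\qedhere
\]
\end{proof}

Accordingly, we define the \emph{suffix weights} and \emph{suffix counts}
\[
\omega_{k,h}(z):=\Pr^{\pi_k}[z_h=z,\ \tau\le h],\qquad m_k(z):=\sum_{j=1}^k\sum_{h=1}^H\omega_{j,h}(z).
\]

\subsection{Analysis of $\SE$}

We need two estimates of the kind used in any worst-case analysis. The first supplies the functions $B_h$ and is proved in Appendix~\ref{app:width}.

\begin{prop}[Local Error Bound]\label{prop:width}
Let $v_{k,h}(z):=\mathtt{Var}^\star_h(z)\wedge\mathtt{Var}^{\pi_k}_h(z)$. There is a universal constant $c_0$ such that, with probability at least $1-\delta/2$, every $\pi_k$ satisfies \eqref{eq:cert} with
\[
B_{k,h}(z):=c_0\min\Big\{H,\ \sqrt{v_{k,h}(z)\beta_k(z)}+SH^2\beta_k(z)\Big\},
\]
read as $c_0H$ when $n_k(z)=0$.
\end{prop}

The second, proved in Appendix~\ref{app:conc}, lets the suffix count stand in for the number of samples. The visits that it ignores only add data.

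\begin{lem}[Sampling]\label{lem:sample}
With probability at least $1-\delta/2$, we have $2n_k(z)\ge m_k(z)-HL(1)$ for all $k$ and $z$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the two events above; the rest is deterministic. Fix $K\ge2$ and $\cZ$. Write $m(z):=m_K(z)$ and $N:=2HL(T)$, and note that $\sum_zm(z)\le T$. Summing Lemma~\ref{lem:mistake} over episodes gives
\begin{equation}\label{eq:sandwich}
\frac12\sum_z\Delta(z)m(z)\le\Reg\le\sum_{z,k,h}\omega_{k,h}(z)B_{k,h}(z).
\end{equation}
We omit the argument $z$ when the pair is fixed.

\medskip\noindent\emph{Step 1: Summing over episodes.}
For a fixed pair, the episodes with $m_k<N$ have total weight less than $N$, so they contribute at most $c_0HN$ to the right side of \eqref{eq:sandwich}. In the other episodes, Lemma~\ref{lem:sample} gives $n_k\ge m_k/4$, whence $\beta_k\le4L(m_k/4)/m_k\le8L(m)/(N+m_k)$. Comparison with integrals gives
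\begin{equation}\label{eq:sums}
\sum_{k,h}\frac{\omega_{k,h}}{\sqrt{N+m_k}}\le2\sqrt m,\qquad\sum_{k,h}\frac{\omega_{k,h}}{N+m_k}\le\log\Big(1+\frac mN\Big).
\end{equation}
Thus, for a universal constant $c$,
\begin{equation}\label{eq:master}
\Reg\le c\sum_z\big(Y(z)+U(z)+HN\big),
\end{equation}
where the leading and lower-order terms are
\[
Y:=\sum_{k,h}\omega_{k,h}\sqrt{\frac{v_{k,h}L(m)}{N+m_k}}\le2\sqrt{\Varz\,mL(m)},\qquad U:=SHN\log\Big(1+\frac mN\Big).
\]
This is the precise form of the upper bound in \eqref{eq:idea}.

\medskip\noindent\emph{Step 2: Cauchy--Schwarz on $\cZ$.}
The bound on $Y$ gives $\sum_{z\in\cZ}Y(z)\le2\sqrt{\Varmax|\cZ|TL(T)}$. For a second bound, let $R_h$ be the reward at stage $h$ under a policy $\pi$. The variables $\xi_h:=R_h+V^\pi_{h+1}(x_{h+1})-V^\pi_h(x_h)$ are martingale differences with conditional variances $\mathtt{Var}^\pi_h(z_h)$, and they sum to $\sum_hR_h-V_1^\pi(x_1)$. Hence\footnote{Only here do we use that the reward and next state are independent. Without this, $\mathtt{Var}^\pi_h(z_h)\le\E^\pi[2\xi_h^2+3R_h^2\mid z_h]$, and $\cG^2$ becomes $5\cG^2$.}
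\[
\E^\pi\Big[\sum_h\mathtt{Var}^\pi_h(z_h)\Big]=\E^\pi\Big[\Var\Big(\sum_hR_h\,\Big|\,x_1\Big)\Big]\le\cG^2,
\]
so $\sum_{z,k,h}\omega_{k,h}v_{k,h}\le K\cG^2$. Cauchy--Schwarz and \eqref{eq:sums} now give
\[
\sum_{z\in\cZ}Y(z)\le\sqrt{K\cG^2L(T)\,|\cZ|\log(1+T/N)}.
\]
Since $K=T/H$ and $1+T/N\le T$, the two bounds combine to
\begin{equation}\label{eq:inZ}
\sum_{z\in\cZ}Y(z)\le2\sqrt{\Heff|\cZ|\,TL(T)}.
\end{equation}

\medskip\noindent\emph{Step 3: Charging the other terms to the regret.}
For $0\le y\le T$, $\lambda\ge0$ and $\eta>0$,
\begin{equation}\label{eq:log}
\lambda\log(1+y)\le\eta y+\lambda\log\Big(1+\Big(T\wedge\frac\lambda\eta\Big)\Big).
\end{equation}
This is clear if $\lambda=0$ or $T\le\lambda/\eta$. Otherwise it follows from $1+y\le(1+\lambda/\eta)e^{\eta y/\lambda}$.

By AM--GM and $L(m)\le L(1)+2\log(1+m)$,
\[
cY\le\frac{\Delta m}{16}+\frac{16c^2\,\Varz}{\Delta}\big(L(1)+2\log(1+m)\big).
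\]
Apply \eqref{eq:log} with $y=m$, $\lambda=32c^2\Varz/\Delta$ and $\eta=\Delta/16$. Since $\lambda/\eta\lesssim(H/\Delta)^2$, we get
\begin{equation}\label{eq:Y}
cY-\frac{\Delta m}8\lesssim\frac{\Varz}\Delta\,L\Big(T\wedge\frac H\Delta\Big).
\end{equation}
Apply \eqref{eq:log} again with $y=m/N$, $\lambda=cSHN$ and $\eta=\Delta N/8$. Since $\lambda/\eta=8cSH/\Delta\lesssim MH/\gapmin$ and $T\wedge(MH/\gapmin)\ge2$, we get
\begin{equation}\label{eq:U}
c(U+HN)-\frac{\Delta m}8\lesssim SH^2L(T)\log\Big(T\wedge\frac{MH}{\gapmin}\Big).
\end{equation}
In \eqref{eq:master}, use \eqref{eq:inZ} on $\cZ$, \eqref{eq:Y} off $\cZ$, and \eqref{eq:U} for every pair. The result is the claimed bound plus at most $\frac14\sum_z\Delta(z)m(z)$. By \eqref{eq:sandwich} this extra term is at most $\frac12\Reg$, and we subtract it from both sides.
\end{proof}

\section{Conclusion}

Once visits are counted from the first mistake, the gap-dependent bound and the minimax bound come from the same sum. The algorithm enters only through Proposition~\ref{prop:width}, so Theorem~\ref{thm:main} holds for any learner with that guarantee. We have not tried to optimize the power of $H$ paid by optimal pairs; \citet{chen} obtain a smaller one for MVP, up to logarithmic factors.

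\appendix

\section{The Width Recursion: Proof of Proposition~\ref{prop:width}}\label{app:width}

We use the notation of Section~\ref{sec:alg} and write $r=r(z)$, $p=p(z)$. We work on the event of the following lemma, which is proved in Appendix~\ref{app:conc}.

\begin{lem}[Concentration]\label{lem:conc}
With probability at least $1-\delta/2$, for all $k,z$ with $n_k(z)\ge2$, all stages $h$ and all states $y$,
\begin{gather}
|\rh-r|\le\sqrt{2\beta\,\Varhat[R]}+3\beta,\qquad|(\ph-p)^\top\Vs_{h+1}|\le\sqrt{2\beta\,\Var_{\ph}[\Vs_{h+1}]}+3H\beta,\label{eq:c1}\\
\Varhat[R]\le2\Var[R(z)]+\beta,\label{eq:c2}\\
|\ph_y-p_y|\le\sqrt{\beta\ph_y}+\beta,\qquad\ph_y\le2p_y+\beta.\label{eq:c3}
\end{gather}
\end{lem}

Fix $k$ and put $\pi=\pi_k$. We show by backward induction on $h$ that
\begin{gather}
0\le\Vlo_h\le V^\pi_h\le\Vs_h\le\Vup_h\le H,\label{eq:order}\\
W_h(x)\le\Big(1+\frac1H\Big)p(z)^\top W_{h+1}+\frac{B_{k,h}(z)}e\qquad\text{for }z=(x,\pi_h(x)).\label{eq:rec}
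\end{gather}
The proposition follows, because $\Vs_h-V_h^\pi\le W_h$ by \eqref{eq:order}, and unrolling \eqref{eq:rec} with $(1+1/H)^H\le e$ gives \eqref{eq:cert}. At stage $H+1$, \eqref{eq:order} is trivial. Assume it at stage $h+1$, and abbreviate $W:=W_{h+1}$.

\paragraph{The bonus is large enough:} We claim that for every pair $z$ and every $V$ with $\Vlo_{h+1}\le V\le\Vup_{h+1}$,
\begin{equation}\label{eq:valid}
|\rh+\ph^\top V-r-p^\top V|\le b.
\end{equation}
We may assume $n\ge2$. Standard deviation is a seminorm, so $\Var_{\ph}[\Vs_{h+1}]^{1/2}\le\Var_{\ph}[\Vup_{h+1}]^{1/2}+\|W\|_{\ph}$. The two errors in \eqref{eq:c1} are also at most $1$ and $H$, respectively. Therefore
\[
|\rh-r|\le b^{\rm rw}+\beta/3,\qquad|(\ph-p)^\top\Vs_{h+1}|\le b^{\rm prob}+H\beta/3 .
\]
Since $|V-\Vs_{h+1}|\le W\le H$, \eqref{eq:c3} and Cauchy--Schwarz give
\[
|(\ph-p)^\top(V-\Vs_{h+1})|\le\sqrt{S\beta}\,\|W\|_{\ph}+SH\beta=b^{\rm str}-\tfrac53SH\beta .
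\]
Adding the three bounds proves \eqref{eq:valid}.

Taking $V=\Vup_{h+1}$ gives $\rh+\ph^\top\Vup_{h+1}+b\ge\Qs_h(z)$. As $\Qs_h\le H-h+1$, we get $\Qup_h\ge\Qs_h$, and so $\Vup_h\ge\Vs_h$. From now on let $z=(x,\pi_h(x))$. Taking $V=\Vlo_{h+1}$ gives $\Vlo_h(x)\le r+p^\top\Vlo_{h+1}\le V^\pi_h(x)$. This proves \eqref{eq:order}. The same two choices give $\Vup_h(x)\le r+p^\top\Vup_{h+1}+2b$ and $\Vlo_h(x)\ge r+p^\top\Vlo_{h+1}-2b$, so
\begin{equation}\label{eq:4b}
W_h(x)\le p^\top W+4b .
\end{equation}

\paragraph{The bonus is small enough:} Take $c_0\ge e$. If $B_{k,h}(z)=c_0H$, then \eqref{eq:rec} holds because $W_h\le H$. This covers $n\le1$. In the remaining case, \eqref{eq:c3} gives
\[
\|f\|_{\ph}\le\sqrt2\,\|f\|_p+H\sqrt{S\beta}\qquad\text{whenever }|f|\le H.
\]
Apply this to $f=W$ and to $f=\Vup_{h+1}-p^\top V$, where $V$ is either $\Vs_{h+1}$ or $V^\pi_{h+1}$. Since $|\Vup_{h+1}-V|\le W$, the second application yields
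\[
\Var_{\ph}[\Vup_{h+1}]^{1/2}\le\|\Vup_{h+1}-p^\top V\|_{\ph}\lesssim\Var_p[V]^{1/2}+\|W\|_p+H\sqrt{S\beta}.
\]
Choose the $V$ of smaller variance. Substituting these bounds, \eqref{eq:c2} and $\beta'\le2\beta$ into the bonus gives, for a universal $c_1$,
\[
4b\le c_1\Big(\sqrt{v_{k,h}(z)\beta}+SH\beta+\sqrt{S\beta}\,\|W\|_p\Big).
\]
Finally, $\|W\|_p^2\le H\,p^\top W$, so AM--GM gives
\[
c_1\sqrt{S\beta}\,\|W\|_p\le\frac{p^\top W}H+\frac{c_1^2}{4}SH^2\beta .
\]
Together with \eqref{eq:4b}, this proves \eqref{eq:rec} for a large enough universal $c_0$. \qed

\section{Concentration: Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:conc}}\label{app:conc}

We quote two results.
\begin{itemize}
\item \emph{Ville's inequality} \citep{ville}. A nonnegative supermartingale that starts at $1$ ever reaches level $u>0$ with probability at most $1/u$.
\item \emph{The empirical Bernstein inequality} \citep[Theorem 1]{ams}. Let $X_1,\dots,X_n$ be i.i.d.\ in $[0,D]$, with sample mean $\bar X$ and $\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2$. For $t>0$, with probability at least $1-3e^{-t}$, we have $|\bar X-\E X_1|\le\sqrt{2\hat\sigma^2t/n}+3Dt/n$.
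\end{itemize}
Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$. On $[0,1]$ we have $e^s\le1+2s$ and $e^{-s}\le1-s/2$, so $\exp\sum_{i\le n}(X_i-2\mu_i)$ and $\exp\sum_{i\le n}(\mu_i/2-X_i)$ are supermartingales. By Ville's inequality, each of the bounds
\begin{equation}\label{eq:chernoff}
\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+t,\qquad\sum_{i\le n}X_i\ge\frac12\sum_{i\le n}\mu_i-t
\end{equation}
holds for all $n$ simultaneously with probability at least $1-e^{-t}$.

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $HX_j$ be the number of visits to $z$ in episode $j$. Its mean given the earlier episodes is at least $\sum_h\omega_{j,h}(z)$. Use the second bound in \eqref{eq:chernoff} with $t=\log(2SA/\delta)$, and take a union bound over $z$. With probability at least $1-\delta/2$, for all $k$ and $z$,
\[
2n_k(z)\ge m_{k-1}(z)-2Ht\ge m_k(z)-H(1+2t)\ge m_k(z)-HL(1).\qedhere
\]
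\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For each $z$, draw in advance an i.i.d.\ sequence of rewards and next states, and use its $i$th entry at the $i$th visit. It suffices to prove the bounds for the first $n$ entries, for every $n\ge2$.

For fixed $z$ and $n$, take $t=L(n)$. Then \eqref{eq:c1} consists of $H+1$ instances of the empirical Bernstein inequality. The first bound in \eqref{eq:chernoff}, applied to the squared deviations of the rewards from $r$, gives \eqref{eq:c2}. The total failure probability is at most
\[
SA(3H+4)\sum_{n\ge2}\Big(\frac{\delta}{10Mn}\Big)^2\le\frac\delta{10}.
\]

For \eqref{eq:c3}, fix $z$ and $y$, and write $q=p_y$ and $\hat q=\ph_y=j/n$. We may assume $0<q<1$, since otherwise $\hat q=q$. The averaged likelihood ratio
\[
\Lambda_n:=\int_0^1\frac{s^j(1-s)^{n-j}}{q^j(1-q)^{n-j}}\,ds=\frac1{(n+1)\binom njq^j(1-q)^{n-j}}\ge\frac{e^{n\,\mathrm{kl}(\hat q,q)}}{n+1}
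\]
is a martingale with $\Lambda_0=1$. Here $\mathrm{kl}$ is the binary relative entropy, and the inequality uses $\binom nj\hat q^j(1-\hat q)^{n-j}\le1$. By Ville's inequality and a union bound, $\Lambda_n\le5M/\delta$ for all $n,z,y$, except with probability $\delta/5$. On that event,
\[
\frac{(\hat q-q)^2}{\hat q\vee q}\le2\int_{\hat q}^q\frac{s-\hat q}{s(1-s)}\,ds=2\,\mathrm{kl}(\hat q,q)\le\frac2n\log\frac{5M(n+1)}\delta\le\beta .
\]
So $d:=|\hat q-q|$ satisfies $d^2\le\beta(\hat q+d)$, which gives $d\le\sqrt{\beta\hat q}+\beta$. If $\hat q\ge q$, then also $\hat q-q\le\sqrt{\beta\hat q}\le(\beta+\hat q)/2$, which gives $\hat q\le2q+\beta$. This proves \eqref{eq:c3}, and the failure probabilities sum to less than $\delta/2$.
\end{proof}

\end{document}
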